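\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thet}{\vartheta}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arcosh}{arcosh}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The square root iteration bound of path-following\\ interior point methods is tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-following interior point methods solve a linear program of dimension $n$ and bit size $L$ in $O(\sqrt n\,L)$ iterations. We ask whether longer steps, higher-order steps or better barriers can improve this bound while the trajectory stays within bounded proximity of the central path, and we give three negative answers. First, an explicit linear program requires $\Omega(\sqrt n\,L)$ iterations with each of the logarithmic, volumetric, Lee--Sidford, universal and entropic barriers. Here $L$ is the actual size of the input, and it may be chosen anywhere between $n^2$ and $2^{n/5}$. Second, for \emph{every} logarithmically homogeneous barrier of the orthant, whatever its complexity value, some linear program in standard form requires $\Omega(\sqrt n\,L/\sqrt{\log L})$ iterations. Third, there is a polyhedral cone on which \emph{every} logarithmically homogeneous barrier of complexity value $O(n)$ requires $\Omega(\sqrt n)$ iterations to halve the optimality gap of some program with a single equality constraint.
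\end{abstract}

\section{Introduction}

Interior point methods (IPMs) solve a linear program
\begin{equation}\label{eq:lp}
\text{Minimize}\enspace \inp{c}{x}\enspace\text{subject to}\enspace x\in\Pcal\,,
\end{equation}
where $\Pcal$ is a polytope of dimension $n$, with the help of a self-concordant barrier $f$ of $\Pcal$~\cite{NN94}. As $\eta$ grows from $0$ to $+\infty$, the minimizer of $f_\eta(x)\coloneqq\eta\inp{c}{x}+f(x)$ traces the \emph{central path}, which leads from the analytic center to an optimal point. If $\thet$ is the complexity value of $f$, then $O(\sqrt\thet\log(\thet/\eps))$ short steps along this path reduce the optimality gap by a factor $\eps$. For the logarithmic barrier, $\thet$ is the number of inequalities~\cite{Ren88}. The universal and entropic barriers have $\thet\leq n$~\cite{NN94,LY21,BE15,Che23}, and the barrier of Lee and Sidford~\cite{LS19} achieves this up to logarithmic factors. An input of bit size $L$ only requires $\eps=2^{-O(L)}$, which gives the classical bound of $O(\sqrt n\,L)$ iterations.

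There are two natural ways to try to improve this bound. One can lengthen the steps, by a line search or a higher-order prediction, as far as the trajectory remains near the central path. One can also look for a barrier whose central path is straighter. Allamigeon, Gaubert and Vandame~\cite{AGV22} proved that no combination of the two makes the number of iterations polynomial in $n$ alone. Their theorem shows that the dependence on $L$ cannot be removed. It does not address the factor $\sqrt n$, nor whether the two factors must be paid together.

\paragraph{Contributions.}
We prove that the product $\sqrt n\,L$ is the true worst case for the barriers above. We also prove that the factor $\sqrt n$ persists over whole classes of barriers.

Two definitions describe the methods that we cover. The \emph{order} of a continuous curve is the largest number of sign changes of an affine function along it. If a method performs $k$ iterations, each along a segment or a polynomial arc of degree at most $D$, then its trajectory has order at most $kD$. Next, two points $x,y$ in the relative interior of $\Pcal$ are \emph{$\rho$-close} if $s(y)/\rho\leq s(x)\leq\rho\,s(y)$ for the slack $s$ of every inequality defining $\Pcal$. Let $\hat x$ be the minimizer of $f$ among the feasible points with the same objective value as $x$. The \emph{tube} around the central path is
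\[
\Tcal_\rho\coloneqq\{x\colon x \text{ is $\rho$-close to }\hat x\}\,.
\]
A method that keeps $f_\eta-\min f_\eta$ bounded by a constant stays in a tube of constant width $\rho$ (Lemma~\ref{lem:tube}). We place no restriction on how the steps are computed.

Our explicit example depends on positive integers $N,r,h$. Define the rational numbers
\begin{equation}\label{eq:Lambda}
\Lambda_i\coloneqq\frac{\lceil (N+1)\Lambda_1\cdots\Lambda_{i-1}\rceil}{N}\quad(i=1,\dots,r)\,,\qquad R\coloneqq\Lambda_1\cdots\Lambda_r\,,
\end{equation}
and consider the linear program
\begin{equation}\label{eq:cex}
\begin{array}{rll}
\text{Minimize}& q_r\\
\text{subject to}& p_r=1\,,\quad p_0=q_0=u_1+\dots+u_h\,,\quad u\geq0\,,\\
& p_i+q_i=\Lambda_i\,p_{i-1}+q_{i-1}/\Lambda_i & \text{for } i=1,\dots,r\,,\\
& p_i\geq q_{i-1}/\Lambda_i\,,\quad q_i\geq q_{i-1}/\Lambda_i & \text{for } i=1,\dots,r\,.
\end{array}
\end{equation}
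Given $n$ and $L$, we write $\textsc{par}(n,L)$ for this program with
\[
N=\lceil\sqrt n\,\rceil\,,\qquad r=\lceil\log_2(NL)\rceil\,,\qquad h=n+1-r\,.
\]
Its feasible set has dimension $n$ and is defined by $n+r+1$ inequalities.

In all statements, $\rho\geq1$ and $\kappa\geq1$ are fixed, $n$ is large enough, and the hidden constants depend only on $\rho$ and $\kappa$.

\begin{theorem}\label{th:main}
Let $n^2\leq L\leq2^{n/5}$. The program $\textsc{par}(n,L)$ has bit size $\Theta(L)$, and $\eps\coloneqq1/(2R)$ is $2^{-\Theta(L)}$. Let $f$ be the logarithmic, volumetric, Lee--Sidford, universal or entropic barrier, or a positive combination of some of them. Every curve in $\Tcal_\rho$ from the analytic center to an $\eps$-optimal point has order $\Omega(\sqrt n\,L)$.
\end{theorem}

Thus the bounds of Renegar and of Nesterov and Nemirovskii are attained up to a constant factor, even if the steps are chosen optimally. The range of $L$ is best possible up to the constant in the exponent, because $2^{O(n)}$ iterations suffice with the logarithmic barrier when there are $O(n)$ inequalities~\cite{ADL22}.

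The next two results concern arbitrary barriers in the conic setting. Recall that a barrier $F$ of a cone is \emph{logarithmically homogeneous} if $F(\lambda x)=F(x)-\thet\log\lambda$ for all $\lambda>0$. The barrier of a conic program is the restriction of $F$ to its feasible set.

\begin{theorem}\label{th:orthant}
There is a constant $c_0>0$ with the following property. Let $F$ be a self-concordant barrier of $\R^n_{\geq0}$ that is either logarithmically homogeneous, with any complexity value, or has complexity value at most $\kappa n$. Let $n^2\leq L\leq2^{c_0n}$. Then there are $\eps=2^{-O(L)}$ and a linear program
\[
\text{Minimize}\enspace\inp{c}{x}\enspace\text{subject to}\enspace Ax=b\,,\ x\in\R^n_{\geq0}\,,
\]
with bounded feasible set and bit size $O(L)$, such that every curve in $\Tcal_\rho$ from the analytic center to an $\eps$-optimal point has order $\Omega\big(L\sqrt{n/\log L}\big)$.
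\end{theorem}

In Theorem~\ref{th:orthant}, the barrier is chosen before the matrix $A$. In the last result, the barrier may be designed with knowledge of all the constraints except one normalizing equation.

\begin{theorem}\label{th:cone}
There is an explicit polyhedral cone $\Kcal_n\subset\R^n$ with $O(n^2)$ facets and the following property. For every logarithmically homogeneous $\thet$-self-concordant barrier of $\Kcal_n$, there are integer vectors $a,c$, with entries bounded by a polynomial in $n$, such that in the program
\[
\text{Minimize}\enspace\inp{c}{x}\enspace\text{subject to}\enspace\inp{a}{x}=1\,,\ x\in\Kcal_n\,,
\]
every curve in $\Tcal_\rho$ that starts at the analytic center and halves the optimality gap has order $\Omega(n/\sqrt\thet)$. In particular, the order is $\Omega(\sqrt n)$ when $\thet=O(n)$.
\end{theorem}

We also prove a bound for completely arbitrary barriers of $\textsc{par}(n,L)$, which degrades as $\thet$ moves away from $n$ (Proposition~\ref{prop:all}).

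Here is the idea behind Theorem~\ref{th:main}. Put $\tau=\sum_ju_j$. The feasible set of~\eqref{eq:cex} projects onto a polygon inscribed in the parabola $q_r=\tau^2$. The ratio between the values of $\tau$ at consecutive vertices is $1+\Theta(1/\sqrt n)$, so the polygon has $\Theta(\sqrt n\,L)$ vertices. Since it is built by repeated reflections, its description takes only $O(\log L)$ inequalities and $O(L)$ bits. The variables $u_j$ contribute a term of order $-n\log\tau$ to the barrier. This term holds the central path at a relative distance of about $1/n$ from the parabola, and a chord that stays so close has relative length about $1/\sqrt n$. An arbitrary barrier could resist by giving a large weight to the few inequalities that describe the polygon. The proofs of Theorems~\ref{th:orthant} and~\ref{th:cone} are averaging arguments showing that it cannot do so for all inputs.

\paragraph{Related work.}
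For the logarithmic barrier with $m$ inequalities, lower bounds of order $m^{1/3}$ go back to Sonnevend, Stoer and Zhao~\cite{SSZ91} and to Todd and Ye~\cite{TY96}. Deza, Nematollahi and Terlaky~\cite{DNT08} pushed the central path along the edges of a Klee--Minty cube by adding many redundant inequalities. This approach yields $\Omega(\sqrt{m/\log^3m})$ iterations~\cite{NT08}, and Mut and Terlaky~\cite{MT14} used it to show that the exponent $1/2$ is optimal for a predictor-corrector method. The idea of pressing the path against the boundary comes from these works. Their examples have few variables compared to $m$, so they do not give a square root bound for barriers whose complexity value is governed by the dimension. For methods whose steps have bounded length in the local norm, lower bounds follow from the Riemannian geometry of the barrier~\cite{NTo02}.

The exponential lower bounds of~\cite{ABGJ18} for the logarithmic barrier, and of~\cite{AGV22,ZLY22} for general barriers, use programs of exponential bit size. The recursive doubling in~\eqref{eq:cex} is inspired by the cube of~\cite{AGV22}, and our tubes are a variant of the multiplicative neighborhoods of that paper. The doubling is implemented by a hyperbolic version of the reflections with which Ben-Tal and Nemirovski approximate a disk~\cite{BN01}; see also~\cite{KP11}. To our knowledge, no earlier lower bound that allows arbitrarily long steps is superlinear in the bit size, even for the logarithmic barrier.

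Strongly polynomial algorithms for linear programming have recently been found; see~\cite{LTF26} and the work of OpenAI on which it builds. They do not follow a central path, and their exponents are very large.

\paragraph{Outline.}
Section~\ref{sec:barriers} collects the properties of barriers that we use. Section~\ref{sec:cube} describes the cone underlying~\eqref{eq:cex}, and Section~\ref{sec:order} bounds the order of the curves that stay near its boundary. Theorems~\ref{th:main}, \ref{th:orthant} and~\ref{th:cone} are proved in Sections~\ref{sec:main}, \ref{sec:orthant} and~\ref{sec:cone}. Two auxiliary lemmas are proved in the appendix.

\paragraph{General notation.}
We put $[n]\coloneqq\{1,\dots,n\}$ and compare vectors entrywise. Interiors, gradients and barriers are taken relative to the affine hull of the set under consideration.

\section{Barriers and neighborhoods of the central path}\label{sec:barriers}

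Let $f$ be a $\thet$-self-concordant barrier of a closed convex set $\Kcal$, and let $\|\cdot\|_x$ be the norm defined by its Hessian at $x$. We use three standard facts~\cite[Theorems~4.1.5, 4.2.4 and~4.2.6]{Nes04}:
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} if $\|y-x\|_x<1$, then $y\in\Kcal$;
\item\label{F2} $\inp{\nabla f(x)}{y-x}\leq\thet$ for all $y\in\Kcal$;
\item\label{F3} if $x$ minimizes $f$, then $\|y-x\|_x\leq\thet+2\sqrt\thet$ for all $y\in\Kcal$.
\end{enumerate}
If $\Kcal$ is a proper cone and $f$ is logarithmically homogeneous, then $\inp{-\nabla f(x)}{x}=\thet$, and $-\nabla f$ is a bijection from the interior of $\Kcal$ onto the interior of the dual cone~\cite[Chapter~2]{NN94}.

\begin{lemma}\label{lem:loglike}
Let $s$ be an affine function that is nonnegative and not identically zero on $\Kcal$, and let $x$ be an interior point.
\begin{enumerate}[label=(\roman*)]
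\item We have $|s(y)-s(x)|\leq s(x)\|y-x\|_x$ for all $y$, and $f+\log s$ is convex.
\item If $\Kcal$ is a cone and $s$ is linear, then $\inp{-\nabla f(x)}{v}\geq s(v)/s(x)$ for all $v\in\Kcal$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\ref{F1}, $s$ is nonnegative on the unit ball around $x$. This gives the inequality in~(i). It says that the Hessian of $f$ dominates that of $-\log s$, so $f+\log s$ is convex.

For~(ii), apply~\ref{F2} along rays of direction $v$. It follows that $\alpha\mapsto f(x+\alpha v)$ is nonincreasing on $\R_{\geq0}$. Hence the convex function $\alpha\mapsto(f+\log s)(x+\alpha v)$ grows at most logarithmically, so it is nonincreasing too. Its derivative at $0$ gives the claim.
\end{proof}

The next lemma is a dimension-free version of the comparison of neighborhoods in~\cite[Section~4.1]{AGV22}.

\begin{lemma}\label{lem:tube}
In the program~\eqref{eq:lp}, if $f_\eta(x)\leq\min f_\eta+M$ for some $\eta$, then $x\in\Tcal_\rho$ with $\rho=e^{M+1}$.
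\end{lemma}

\begin{proof}
Since $x$ and $\hat x$ have the same objective value, $f(x)-f(\hat x)\leq M$ and $\inp{\nabla f(\hat x)}{x-\hat x}=0$. Let $s$ be a slack and $\lambda\coloneqq s(x)/s(\hat x)$. The convexity of $f+\log s$ gives $M\geq\lambda-1-\log\lambda\geq|\log\lambda|-1$.
\end{proof}

By Farkas' lemma, the inequalities that define $\rho$-closeness extend to every affine function that is nonnegative on $\Pcal$. We use this without further mention.

The order of a concatenation of arcs is at most the sum of their orders. Indeed, given finitely many points where an affine function has alternating signs, we can add a small constant to the function so that these signs are kept and it vanishes at no junction. Each sign change can then be assigned to one arc. This justifies the bound $kD$ of the introduction.

\begin{remark}\label{rk:wide}
Our results do not cover large-update methods or one-sided wide neighborhoods, and no bound of order $\sqrt n\,L$ on the order of curves holds there. Indeed, consider the chord between the primal-dual central points of parameters $\mu$ and $\mu/2$ for the logarithmic barrier. Along it, every product of a slack and its multiplier is at least $\mu/2$ by the Cauchy--Schwarz inequality, while the average product is at most $\mu$. So $O(L)$ such chords form a trajectory in the wide neighborhood.
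\end{remark}

\section{A cube with a parabolic shadow}\label{sec:cube}

Fix integers $N,r\geq1$. Put $\theta_i\coloneqq\log\Lambda_i$ and $\Theta_i\coloneqq\theta_1+\dots+\theta_i$, so that $R=e^{\Theta_r}$. By~\eqref{eq:Lambda}, the ratio $\Lambda_i/(\Lambda_1\cdots\Lambda_{i-1})$ lies between $1+1/N$ and $1+2/N$. Therefore, for $i\in[r]$,
\begin{equation}\label{eq:theta}
\frac1{2N}\leq\theta_i-\Theta_{i-1}\leq\frac2N\,,\qquad\text{and hence}\qquad\frac{2^i}{4N}\leq\Theta_i\leq\frac{2^{i+1}}N\,.
\end{equation}
Let $\Gcal_r$ be the cone of the vectors $z=(p_i,q_i)_{0\leq i\leq r}$ such that $\tau\coloneqq p_0=q_0\geq0$ and, for each \emph{level} $i\in[r]$,
\begin{equation}\label{eq:level}
p_i+q_i=\Lambda_ip_{i-1}+\frac{q_{i-1}}{\Lambda_i}\,,\qquad a_i\coloneqq p_i-\frac{q_{i-1}}{\Lambda_i}\geq0\,,\qquad b_i\coloneqq q_i-\frac{q_{i-1}}{\Lambda_i}\geq0\,.
\end{equation}

\begin{lemma}\label{lem:gen}
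The cone $\Gcal_r$ is generated by vectors $v^1,\dots,v^{2^r}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $v^k$ satisfies $\tau=1$, $p_iq_i=1$ and $|\log p_i|\leq\Theta_i$ for all $i$.
\item The numbers $\varphi_k\coloneqq\log p_r(v^k)$ increase from $-\Theta_r$ to $\Theta_r$, with increments in $[1/N,4/N]$.
\item The form $p_1-q_1$ equals $\pm2\sinh\theta_1$ at each generator, with opposite signs at $v^{2k-1}$ and $v^{2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction, starting from the ray $\Gcal_0$ generated by $(1,1)$. Consider the linear forms $P\coloneqq\Lambda_rp_{r-1}$ and $Q\coloneqq q_{r-1}/\Lambda_r$. At a generator of $\Gcal_{r-1}$ with $\log p_{r-1}=\varphi$, they equal $e^{\theta_r+\varphi}$ and $e^{-\theta_r-\varphi}$. By~\eqref{eq:theta}, $\theta_r+\varphi\geq1/(2N)$. So $P>Q$ on $\Gcal_{r-1}\setminus\{0\}$.

The constraints of level $r$ say that $(p_r,q_r)$ lies on the segment between $(P,Q)$ and $(Q,P)$. Hence $\Gcal_r$ is generated by the extensions of the old generators by these two endpoints. The new values of $\log p_r$ are $\pm(\theta_r+\varphi)$. In increasing order, the new generators therefore extend the old list read backwards, followed by the old list. The only new increment is the middle one, which is $2(\theta_r-\Theta_{r-1})\in[1/N,4/N]$. This proves~(i) and~(ii). Property~(iii) is clear for $r=1$, and it is preserved when a list of even length is reversed and concatenated with itself.
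\end{proof}

By Lemma~\ref{lem:gen}, all the coordinates of a nonzero $z\in\Gcal_r$ are positive. We define
\[
m_i\coloneqq\sqrt{p_iq_i}\,,\qquad\psi_i\coloneqq\frac12\log\frac{p_i}{q_i}\,,\qquad\delta_i\coloneqq\frac{m_i}\tau-1\,.
\]
We call $\delta_i$ the \emph{depth} of $z$ at level $i$. It measures the relative distance of $(p_i,\tau,q_i)$ from the conic $pq=\tau^2$.

\begin{lemma}\label{lem:depth}
Let $z\in\Gcal_r\setminus\{0\}$ and $i\in[r]$.
\begin{enumerate}[label=(\roman*)]
\item We have $|\psi_i|\leq\Theta_i$ and $0\leq\delta_1\leq\dots\leq\delta_r$.
\item We have $\psi_{i-1}=|\psi_i|-\theta_i+\Delta_i$, where $0\leq\Delta_i\leq\arcosh(1+\delta_i)$.
\item Some $z^*\in\Gcal_r$ has the same coordinates $(p_j,q_j)_{j\geq i}$ as $z$ and satisfies $\tau(z^*)\geq m_i(z)/\cosh(2/N)$.
\item Let $z'\in\Gcal_r$ satisfy $s(z)/\rho\leq s(z')\leq\rho\,s(z)$ for all linear forms $s$ that are nonnegative on $\Gcal_r$. Then $\delta_i(z')\leq\rho^2\delta_i(z)$.
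\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $|\psi_i|$ follows from Lemma~\ref{lem:gen}(i). Both $p_i$ and $q_i$ lie between $q_{i-1}/\Lambda_i$ and $\Lambda_ip_{i-1}$, so $\Delta_i\coloneqq\theta_i+\psi_{i-1}-|\psi_i|$ is nonnegative. The equation in~\eqref{eq:level} reads
\[
m_i\cosh\psi_i=m_{i-1}\cosh(|\psi_i|+\Delta_i)\geq m_{i-1}\cosh\psi_i\,\cosh\Delta_i\,.
\]
Hence $m_i\geq m_{i-1}\cosh\Delta_i$. Since $m_0=\tau$, this proves~(i) and~(ii).

For~(iii), we use $|\psi_i|\leq\Theta_i$. There is a combination of two consecutive generators of $\Gcal_i$, with coefficients $\mu,\mu'\geq0$, whose last two coordinates are $(p_i,q_i)$. Append the coordinates of $z$ of levels above $i$. This gives $z^*\in\Gcal_r$ with $\tau(z^*)=\mu+\mu'$, and
\[
m_i^2\leq\mu^2+\mu'^2+2\mu\mu'\cosh(4/N)\leq(\mu+\mu')^2\cosh^2(2/N)\,.
\]

For~(iv), fix $\psi\coloneqq\psi_i(z)$ and consider the linear form $s\coloneqq e^{-\psi}p_i+e^{\psi}q_i-2\tau$. We have $s\geq2\tau\delta_i\geq0$ on $\Gcal_r\setminus\{0\}$, and $s=2\tau\delta_i$ at $z$. So $2\delta_i(z')\leq s(z')/\tau(z')\leq\rho^2s(z)/\tau(z)=2\rho^2\delta_i(z)$.
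\end{proof}

\section{Lower bounds on the order of a curve of small depth}\label{sec:order}

By Lemma~\ref{lem:depth}(ii), passing from $\psi_i$ to $\psi_{i-1}$ folds an interval in two, up to a small error. Folding halves the range of a function and preserves its total variation. So a single sweep of $\psi_r$ produces many oscillations at the low levels.

\begin{proposition}\label{prop:fold}
Consider a continuous curve in $\Gcal_r\setminus\{0\}$ such that the values of $\psi_r$ at its endpoints differ by at least $\Theta_r$. Let $j\in[r]$, and suppose that $\arcosh(1+\delta_i)\leq e_i$ along the curve for all $i>j$, where
\[
\sum_{i=j+1}^r2^{-i}e_i\leq\frac1{16N}\,.
\]
Then some linear form changes sign at least $2^{r-j-5}$ times along the curve.
\end{proposition}

\begin{proof}
For $i=r,r-1,\dots,j$, we construct a subdivision of the curve into at most $2^{r-i}$ pieces. Let $V_i$ be the sum, over these pieces, of the absolute increments of $\psi_i$. We start with a single piece, so that $V_r\geq\Theta_r\geq2^r/(4N)$.

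To pass from $i$ to $i-1$, take each piece at whose ends $\psi_i$ has opposite signs, and cut it at a zero of $\psi_i$. There are now at most $2^{r-i+1}$ pieces, and the absolute increments of $|\psi_i|$ over them sum to $V_i$. By Lemma~\ref{lem:depth}(ii), on each piece the increments of $\psi_{i-1}$ and of $|\psi_i|$ differ by at most $e_i$. Hence $V_{i-1}\geq V_i-2^{r-i+1}e_i$. Summing these inequalities gives $V_j\geq2^r/(8N)$.

The values of $\psi_j$ lie in an interval of length $2\Theta_j\leq2^{j+2}/N$. By averaging over this interval, some number $y$ lies strictly between the end values of at least $2^{r-j-5}$ pieces. The form $p_j-e^{2y}q_j$ changes sign on each of these pieces.
\end{proof}

When the depth is controlled only at some points of the curve, we use the following lemma instead.

\begin{lemma}\label{lem:parity}
If $z\in\Gcal_r\setminus\{0\}$ satisfies $\psi_r=\varphi_k$ and $\delta_r<1/(4N^2)$, then $p_1-q_1$ has the same sign at $z$ as at $v^k$.
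\end{lemma}

\begin{proof}
Write $z/\tau=\sum_l\mu_lv^l$ as a convex combination. Evaluating $e^{-\varphi_k}p_r+e^{\varphi_k}q_r-2\tau$ on both sides gives
\[
\delta_r=\sum_l\mu_l\big(\cosh(\varphi_l-\varphi_k)-1\big)\geq\frac{1-\mu_k}{2N^2}\,.
\]
So $\mu_k>1/2$, and Lemma~\ref{lem:gen}(iii) gives the claim.
\end{proof}

\section{Application to the linear program \textsc{par}$(n,L)$}\label{sec:main}

Let $n^2\leq L\leq2^{n/5}$. For large $n$, we have $r\leq n/4$. Since $NL\leq2^r<2NL$, the bounds~\eqref{eq:theta} give $L/4\leq\log R\leq4L$.

Each of the numbers $\Lambda_i^{\pm1}$ occurs at most three times in~\eqref{eq:cex} and has $O(\theta_i+\log N)$ bits. The other $O(n^2)$ entries belong to $\{0,\pm1\}$. Moreover, $\theta_r\geq\Theta_r/2$. The bit size is therefore $\Theta(L)$.

A feasible point is a pair $(z,u)$ with $z\in\Gcal_r$, $p_r=1$, $u\geq0$ and $\sum_ju_j=\tau$. Its objective value is $q_r=e^{-2\psi_r}$. By Lemma~\ref{lem:gen}, this value ranges over $[R^{-2},R^2]$, and the maximum of $\tau$ is $R$. By Lemma~\ref{lem:depth}(i), $\tau^2\leq q_r$. For $\eps=1/(2R)$, an $\eps$-optimal point has value at most $1/R$. Finally, $\psi_r$ increases by $\Theta_r$ when the objective decreases from $R$ to $1/R$, as Proposition~\ref{prop:fold} requires.

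\subsection{Weighted centers and the classical barriers}

Let $s_l$ denote the slacks of the inequalities in~\eqref{eq:cex}. We call an interior point $x$ \emph{$\kappa$-balanced} if there are weights $w_l\in[0,1]$ such that the weights of the inequalities $u\geq0$ sum to at least $n/\kappa$, and
\begin{equation}\label{eq:stat}
\sum_lw_l\Big(\frac{s_l(y)}{s_l(x)}-1\Big)=0
\end{equation}
for all feasible $y$ with the same objective value as $x$. The weights may depend on $x$ in an arbitrary way.

\begin{proposition}\label{prop:balanced}
Consider a feasible curve of $\textsc{par}(n,L)$ along which the objective decreases from $R$ to $1/R$. If each of its points is $\rho$-close to a $\kappa$-balanced point, then its order is $\Omega(\sqrt n\,L)$.
\end{proposition}

\begin{proof}
Let $x=(z,u)$ be $\kappa$-balanced, and let $i\in[r]$. Take $z^*$ from Lemma~\ref{lem:depth}(iii), and put $\lambda\coloneqq\tau(z^*)/\tau(z)$. The point $y=(z^*,\lambda u)$ is feasible and has the same objective value as $x$.

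Consider the terms of~\eqref{eq:stat}. Those of levels above $i$ vanish, and each of the $2i$ terms of levels at most $i$ is at least $-1$. The inequalities $u\geq0$ contribute $\lambda-1$ times their total weight. It follows that $\lambda\leq1+2\kappa i/n$, and so
\[
\delta_i(z)\leq\cosh(2/N)\Big(1+\frac{2\kappa i}n\Big)-1=O\Big(\frac in\Big)\,.
\]

By Lemma~\ref{lem:depth}(iv), the same estimate holds along the curve, up to the factor $\rho^2$. Since $\arcosh(1+\delta)\leq\sqrt{2\delta}$, we can take $e_i=C\sqrt i/N$ for a constant $C$. The series $\sum_i2^{-i}\sqrt i$ converges, so Proposition~\ref{prop:fold} applies with a constant $j$. The order is $\Omega(2^r)=\Omega(\sqrt n\,L)$.
\end{proof}

The five barriers of Theorem~\ref{th:main} share the following property, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:weights}
Let $f$ be the logarithmic, volumetric, Lee--Sidford, universal or entropic barrier of an $n$-dimensional polytope with slacks $s_l$. After $f$ is multiplied by a suitable positive constant, every interior point $x$ satisfies
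\[
-\nabla f(x)=\sum_lw_l\frac{\nabla s_l}{s_l(x)}\qquad\text{for some } w_l\in[0,1]\text{ with }\sum_lw_l\geq n\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Multiplying $f$ by a constant does not change $\Tcal_\rho$, and the property in Lemma~\ref{lem:weights} is preserved by convex combinations. So we may assume that $f$ has this property. The inequalities $u\geq0$ then have total weight at least $n-2r\geq n/2$. Hence every point $\hat x$ is $2$-balanced.

At the analytic center $(z,u)$, the equation~\eqref{eq:stat} holds for all feasible $y$. Choose $y=(z^*,\lambda u)$ with $\tau(z^*)=R$. As in the previous proof, $\lambda\leq1+4r/n\leq2$. So the analytic center has objective value $q_r\geq\tau^2\geq R^2/4\geq R$. The theorem now follows from Proposition~\ref{prop:balanced}.
\end{proof}

\begin{remark}
For a strictly feasible primal-dual pair, the equation~\eqref{eq:stat} holds with weights proportional to the products of the slacks and their multipliers. Proposition~\ref{prop:balanced} therefore applies to every primal-dual method along whose trajectory these products stay within a constant ratio of each other. This includes the $\ell_2$-neighborhoods used by predictor-corrector and layered least squares methods~\cite{MTY93,VY96,ADL22}. It also includes methods that reweight the logarithmic barrier during the run, provided that the weights stay within a constant ratio.
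\end{remark}

\subsection{Arbitrary barriers of the feasible set}

Let $f$ be any $\thet$-self-concordant barrier of the feasible set of $\textsc{par}(n,L)$. If $f$ is the restriction of a logarithmically homogeneous $\thet$-self-concordant barrier of the cone spanned by this set, put $\thet^*\coloneqq\thet$. Otherwise, put $\thet^*\coloneqq(\sqrt\thet+1)^2$.

\begin{proposition}\label{prop:all}
Suppose that $\thet^*\leq n+k$, where $k\geq0$. Every curve in $\Tcal_\rho$ along which the objective decreases from $R$ to $1/R$ has order
\[
\Omega\bigg(\frac{L}{\log\big(1+\sqrt{(k+\log L)/n}\,\big)}\bigg)\,.
\]
\end{proposition}

\begin{proof}
Let $\hat x=(z,u)$ minimize $f$ on a level set of the objective. Every $y$ in this level set satisfies $u_j(y)\leq\thet^*u_j(\hat x)$ for all $j\in[h]$. In the homogeneous case, this follows from Lemma~\ref{lem:loglike}(ii), since the gradient at $\hat x$ takes the same value $-\thet$ on $y$ and on $\hat x$. In the other case, it follows from Lemma~\ref{lem:loglike}(i) and~\ref{F3}, applied to the restriction of $f$ to the level set.

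Take $z^*$ from Lemma~\ref{lem:depth}(iii) with $i=r$. Complete it to a feasible point $y$ in which $u_j=\tau(z^*)$ and the other entries of $u$ vanish. We get $\tau(z^*)\leq\thet^*u_j(\hat x)$, and summing over $j$ gives $h\,\tau(z^*)\leq\thet^*\tau(z)$. Thus
\[
\delta_r(z)\leq\cosh(2/N)\,\frac{n+k}h-1=O\Big(\frac{k+r}n\Big)\,.
\]

By Lemma~\ref{lem:depth}(i) and~(iv), we can take all the $e_i$ in Proposition~\ref{prop:fold} equal to $E\coloneqq C\log\big(1+\sqrt{(k+r)/n}\big)$. Here $C$ is a constant, chosen large enough that $E\geq1/N$. Let $j\coloneqq\lceil\log_2(16NE)\rceil$. If $j\leq r$, the order is at least $2^{r-j-5}=\Omega(L/E)$. If $j>r$, then $L/E=O(1)$ and there is nothing to prove. We conclude with $r=\Theta(\log L)$.
\end{proof}

The canonical barrier~\cite{Hil14} has $k=1$, so it requires $\Omega(L\sqrt{n/\log L})$ iterations. Every barrier with polynomial complexity value requires $\Omega(L/\log n)$ iterations. For exponential $L$, this recovers the absence of strong polynomiality proved in~\cite{AGV22}.

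\section{Arbitrary barriers of the orthant}\label{sec:orthant}

We now prove Theorem~\ref{th:orthant}. We place the variables of $\Gcal_r$ on a small group of coordinates of the orthant, and multiples of $\tau$ on all the others. A telescoping sum then selects a group, and a scaling of this group, on which the barrier depends only weakly.

By Lemma~\ref{lem:loglike}(ii) and~\ref{F2}, every $\thet$-self-concordant barrier $F$ of the orthant satisfies $-x_i\partial_iF(x)\geq1$ for all $i$, and $\inp{-\nabla F(x)}{x}\leq\thet$. In particular, $F$ is decreasing in each variable. In both cases of the theorem, we can therefore multiply $F$ by a constant so that
\begin{equation}\label{eq:hom}
\log_2\lambda\leq F(x)-F(\lambda x)\leq\kappa\log_2\lambda\qquad\text{for all }x>0,\ \lambda\geq1\,.
\end{equation}

\subsection{A family of programs}

We choose
\[
r\coloneqq\Big\lceil\log_2\big(L\sqrt{n/\log L}\big)\Big\rceil\,,\qquad d\coloneqq\Big\lfloor\frac n{4r+1}\Big\rfloor\,,\qquad N\coloneqq\bigg\lfloor\frac{\sqrt{d/\kappa}}{23\rho}\bigg\rfloor\,.
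\]
If $c_0$ is small enough, then $N\geq1$ and $N=\Theta(\sqrt{n/\log L})$. By~\eqref{eq:theta}, $\log R=\Theta(L)$. Let $T$ be the least even integer that is at least $\max\big(n,\log_2(6N^2R^5)\big)$. Then $T=\Theta(L)$.

Let $Z\coloneqq\{z\in\Gcal_r\colon p_r=1\}$. For $1<k<2^r$, let $Z_k\coloneqq\{z\in Z\colon\psi_r=\varphi_k\}$, which is a level set of $q_r$. For each of these sets $S$, let $\tau_S$ be the maximum of $\tau$ on $S$, attained at a point $z_S$. We have $\tau_Z=R$. On $Z_k$, the function $m_r$ is constant, and $\tau=m_r$ at the multiple of $v^k$ that lies in $Z_k$. Therefore
\begin{equation}\label{eq:tauS}
\delta_r=\tau_{Z_k}/\tau-1\qquad\text{on }Z_k\,.
\end{equation}
Let $y(z)\in\R^{4r+1}$ be the vector with entries $\tau$ and $p_i,q_i,a_i,b_i$ for $i\in[r]$. The following estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:inner}
Let $S$ be $Z$ or one of the sets $Z_k$. On $S$, all the entries of $y$ are at most $2^T\tau_S$. Moreover, there is a point of $S$ at which $\tau\geq\tau_S/2$ and all the entries of $y$ are at least $2^{-T}\tau_S$.
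\end{lemma}

Fix disjoint sets $J_1,\dots,J_d\subset[n]$ of size $4r+1$. For $j\in[d]$ and an integer $t\in[T,2T]$, define the vector $X^{j,t}(z)\in\R^n$ as follows:
\begin{itemize}
\item its entries in $J_1\cup\dots\cup J_{j-1}$ all equal $2^{3T}\tau$;
\item its entries in $J_j$ form the vector $2^ty(z)$;
\item its remaining entries all equal $\tau$.
\end{itemize}
Let $\textsc{lp}(j,t)$ be the problem of minimizing $q_r$ over the polytope $X^{j,t}(Z)$.

This problem has a standard form of bit size $O(L)$. The coordinates in $J_j$ satisfy the $3r$ homogeneous equations in~\eqref{eq:level}, which the common factor $2^t$ does not affect. One more equation fixes the entry $2^tp_r$ to $2^t$. The other coordinates fall into at most two classes of equal entries. Each class is described by equations with coefficients $\pm1$, together with one equation that links it to the entry $2^t\tau$. So only a constant number of large powers of $2$ occur.

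\subsection{Averaging over the family}

For each set $S$ as above, put
\[
\Psi_S(j,t)\coloneqq\min_{z\in S}F\big(X^{j,t}(z)\big)\,,\qquad\omega_S(j,t)\coloneqq\Psi_S(j,t)-\Psi_S(j,t+2)\geq0\,.
\]

\begin{lemma}\label{lem:drop}
The point $z$ that attains $\Psi_S(j,t)$ satisfies
\[
\min\Big(1,\frac12\Big(\frac{\tau_S}{\tau(z)}-1\Big)\Big)\leq\omega_S(j,t)\,.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the left-hand side, and let $z'\coloneqq(z+z_S)/2\in S$. Then $\tau(z')\geq(1+\beta)\tau(z)$ and $4y(z')\geq2y(z)$. So $X^{j,t+2}(z')\geq(1+\beta)X^{j,t}(z)$. By monotonicity and~\eqref{eq:hom}, $\omega_S(j,t)\geq\log_2(1+\beta)\geq\beta$.
\end{proof}

\begin{lemma}\label{lem:stair}
The average of $\omega_S(j,t)$ over $j\in[d]$ and $t\in\{T,T+2,\dots,2T-2\}$ is at most $8\kappa/d$.
\end{lemma}

\begin{proof}
For $0\leq j\leq d$, let $Y^j$ be the vector equal to $2^{3T}\tau_S$ on $J_1\cup\dots\cup J_j$ and to $\tau_S$ elsewhere. By Lemma~\ref{lem:inner}, we have $X^{j,2T}\leq Y^j$ everywhere on $S$, and $X^{j,T}\geq Y^{j-1}/2$ at some point of $S$. Hence
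\[
\sum_t\omega_S(j,t)=\Psi_S(j,T)-\Psi_S(j,2T)\leq F(Y^{j-1})+\kappa-F(Y^j)\,.
\]
Now sum over $j$. Since $Y^d\leq2^{3T}Y^0$, the total is at most $\kappa(3T+d)\leq4\kappa T$. The number of pairs $(j,t)$ is $dT/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:orthant}]
Let $I$ be the union of the pairs $\{2k-1,2k\}$ for which both $\varphi_{2k-1}$ and $\varphi_{2k}$ lie in $[-\Theta_r/2,\Theta_r/2]$. By Lemma~\ref{lem:gen}(ii), $|I|=\Omega(N\Theta_r)=\Omega(L\sqrt{n/\log L})$. By Lemma~\ref{lem:stair}, some pair $(j,t)$ satisfies
\[
\omega_Z(j,t)+\frac1{|I|}\sum_{k\in I}\omega_{Z_k}(j,t)\leq\frac{16\kappa}d<\frac1{32\rho^2N^2}\,.
\]
We show that $\textsc{lp}(j,t)$ and $\eps=1/(2R)$ have the required property.

Since $\omega_Z(j,t)<1$, Lemma~\ref{lem:drop} shows that $\tau>R/3$ at the analytic center. Its objective value is thus at least $R^2/9\geq R$. So a curve from the analytic center to an $\eps$-optimal point crosses the level sets $Z_k$, for $k\in I$, in increasing order of $k$.

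Call $k\in I$ \emph{good} if $\omega_{Z_k}(j,t)<1/(8\rho^2N^2)$. By Markov's inequality, at least three quarters of the elements of $I$ are good. If $k$ is good, then Lemma~\ref{lem:drop} and~\eqref{eq:tauS} show that the minimizer of the barrier on $Z_k$ has $\delta_r<1/(4\rho^2N^2)$. By Lemma~\ref{lem:depth}(iv), every point of $\Tcal_\rho$ on this level set has $\delta_r<1/(4N^2)$. By Lemma~\ref{lem:parity}, the form $p_1-q_1$ has the same sign there as at $v^k$.

At least $|I|/4$ of the pairs that make up $I$ consist of two good indices. By Lemma~\ref{lem:gen}(iii), each such pair forces a sign change of $p_1-q_1$ along the curve.
\end{proof}

\section{Arbitrary homogeneous barriers of a polyhedral cone}\label{sec:cone}

We finally prove Theorem~\ref{th:cone}. The cone contains $\Omega(n)$ copies of one polytope. We use a family of dual points through each of which there pass $\Omega(n)$ central paths, one moving in each copy. At any such point, the barrier can keep only a few of the copies away from their vertices.

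Let $Q\subset\R^3$ be the convex hull of the points $(k,k^2,(-1)^k)$ for $k=0,\dots,n$. It is a three-dimensional polytope with at most $2n$ facets. Put $d\coloneqq\lfloor n/6\rfloor$ and $h\coloneqq n-3d$, and define the proper cone
\[
\Kcal_n\coloneqq\Big\{\big(u,(\alpha_j,\beta_j,\pi_j)_{j\in[d]}\big)\in\R^h_{\geq0}\times\R^{3d}\colon(\alpha_j,\beta_j,\pi_j)\in\tau Q\text{ for all }j\Big\}\,,\qquad\tau\coloneqq\sum_{i=1}^hu_i\,.
\]
For $j\in[d]$ and $0\leq k\leq n$, consider the linear form $\ell_{j,k}\coloneqq\beta_j-2k\alpha_j+k^2\tau$. If $(\alpha_j,\beta_j,\pi_j)/\tau$ is the convex combination of the points defining $Q$ with coefficients $\mu_l$, then $\ell_{j,k}/\tau=\sum_l\mu_l(l-k)^2$. Hence $\ell_{j,k}\geq0$ on $\Kcal_n$, and
\begin{equation}\label{eq:near}
\ell_{j,k}<\tau/2\quad\Longrightarrow\quad(-1)^k\pi_j>0\ \text{ and }\ \alpha_j\leq(k+1)\tau\,.
\end{equation}

Let $F$ be a logarithmically homogeneous $\thet$-self-concordant barrier of $\Kcal_n$. For $\mathbf k\in\{0,\dots,n\}^d$ and $\gamma>0$, the form $s\coloneqq\gamma\tau+\sum_j\ell_{j,k_j}$ is interior to the dual cone. Let $x(\mathbf k,\gamma)$ be the point at which $-\nabla F=s$.

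\begin{lemma}\label{lem:budget}
At the point $x(\mathbf k,\gamma)$, we have $\gamma\tau+\sum_j\ell_{j,k_j}=\thet$ and $\gamma\tau\geq h$. In particular, $\thet\geq h$.
\end{lemma}

\begin{proof}
The equality follows from logarithmic homogeneity. For $i\in[h]$, let $v\in\Kcal_n$ be the point whose part $u$ is the $i$th unit vector and whose $j$th triple is $(k_j,k_j^2,(-1)^{k_j})$. Then $s(v)=\gamma$. Lemma~\ref{lem:loglike}(ii), applied to the form $u_i$, gives $\gamma u_i\geq1$ at $x(\mathbf k,\gamma)$. It remains to sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
Let $N$ be the largest even integer such that $N^2\leq hd/(2048\rho^2\thet)$. If $N=0$, then $n/\sqrt\thet=O(1)$, and any program with a nonconstant objective will do. Otherwise $N=\Theta(n/\sqrt\thet)$, and $8N\leq n$ because $\thet\geq h$.

\emph{Choice of the program.} Call a triple $(j,\mathbf k,\gamma)\in[d]\times[N]^d\times[128N^2]$ \emph{bad} if $\ell_{j,k_j}\geq\tau/(2\rho^2)$ at $x(\mathbf k,\gamma)$. By Lemma~\ref{lem:budget}, each pair $(\mathbf k,\gamma)$ belongs to at most $256\rho^2N^2\thet/h\leq d/8$ bad triples. So at most one eighth of all the triples are bad.

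Now consider the triples for which $B\coloneqq\gamma+k_j^2$ satisfies $64N^2<B\leq128N^2$. They make up exactly half of all the triples, so at most a quarter of them are bad. We can therefore fix $j$, $B$ and $(k_i)_{i\neq j}$ so that at most $N/4$ values $k\in[N]$ give a bad triple when we set $k_j=k$ and $\gamma=B-k^2$. Call the other values of $k$ \emph{good}. Identifying vectors with linear forms, we define
\[
a\coloneqq B\tau+\beta_j+\sum_{i\neq j}\ell_{i,k_i}\,,\qquad c\coloneqq-\alpha_j\,.
\]

\emph{Points of the central path.} For $0\leq k\leq N$, the form $s$ associated with $k_j=k$ and $\gamma=B-k^2$ equals $a+2kc$. Let $x^k$ be the multiple of $x(\mathbf k,\gamma)$ that satisfies $a=1$, and put $g_k\coloneqq c(x^k)$.

The point $x(\mathbf k,\gamma)$ minimizes $F+s$. By minimizing first along each ray, we see that its ray minimizes the scale-invariant function $F+\thet\log s$. So $x^k$ minimizes $F+\thet\log(1+2kc)$ on the feasible set. In particular, $x^0$ is the analytic center, and each $x^k$ minimizes $F$ on its level set of $c$.

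For $k<k'$, adding the two optimality inequalities for $x^k$ and $x^{k'}$ gives
\[
(1+2kg_k)(1+2k'g_{k'})\leq(1+2kg_{k'})(1+2k'g_k)\,,
\]
which means that $g_{k'}\leq g_k$.

\emph{Counting sign changes.} We have $g_0\leq0$. Consider a feasible point whose $j$th triple is a multiple of $(8N,64N^2,1)$ and at which $\ell_{i,k_i}=0$ for all $i\neq j$. Its value is $-8N/(B+64N^2)\leq-4N/B$. Halving the gap therefore requires reaching a value of at most $-2N/B$.

If $k$ is good, then~\eqref{eq:near} and the inequality $B\tau\leq a$ give $g_k\geq-2N/B$. So the curve visits the values $g_k$ of all the good $k$, in increasing order of $k$. At such a value, a point of $\Tcal_\rho$ is $\rho$-close to $x^k$, so it satisfies $\ell_{j,k}<\tau/2$. By~\eqref{eq:near}, the sign of $\pi_j$ is then $(-1)^k$.

At least $N/4$ of the pairs $\{2i-1,2i\}\subset[N]$ consist of two good values. Hence $\pi_j$ changes sign at least $N/4$ times.
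\end{proof}

\section{Conclusion}

For the logarithmic, universal and entropic barriers, the worst-case number of iterations needed to follow the central path within bounded proximity is $\Theta(\sqrt n\,L)$ on programs with $O(n)$ inequalities, throughout the range $n^2\leq L\leq2^{n/5}$. No logarithmically homogeneous barrier of the orthant saves more than a factor $\sqrt{\log L}$.

Some cases are not settled by our results. We do not know whether the factor $\sqrt{\log L}$ in Theorem~\ref{th:orthant} can be removed. Theorem~\ref{th:cone} concerns a single halving of the gap, and we do not prove that its cost is repeated $\Omega(L)$ times. Finally, suppose that a barrier is designed for the entire feasible set and has complexity value at least $(1+\Omega(1))n$. Then Proposition~\ref{prop:all} gives no factor $\sqrt n$, and we do not claim that one is needed.

\begin{thebibliography}{ABGJ18}
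\small
\bibitem[ABGJ18]{ABGJ18} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2(1), 2018.
\bibitem[ADL+22]{ADL22} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh. Interior point methods are not worse than Simplex. In \emph{FOCS}, 2022. arXiv:2206.08810.
\bibitem[AGV22]{AGV22} X.~Allamigeon, S.~Gaubert, and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. In \emph{STOC}, 2022. arXiv:2201.02186.
\bibitem[BE15]{BE15} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.
\bibitem[BN01]{BN01} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26(2), 2001.
\bibitem[Che23]{Che23} S.~Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.
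\bibitem[DNT08]{DNT08} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Math. Program.}, 113, 2008.
\bibitem[Hil14]{Hil14} R.~Hildebrand. Canonical barriers on convex cones. \emph{Math. Oper. Res.}, 39(3), 2014.
\bibitem[KP11]{KP11} V.~Kaibel and K.~Pashkovich. Constructing extended formulations from reflection relations. In \emph{IPCO}, 2011.
\bibitem[LS19]{LS19} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
\bibitem[LTF26]{LTF26} Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem[LY21]{LY21} Y.~T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Math. Oper. Res.}, 46(3), 2021.
\bibitem[MT14]{MT14} M.~Mut and T.~Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee--Minty cubes. Technical report, Lehigh University, 2014.
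\bibitem[MTY93]{MTY93} S.~Mizuno, M.~J. Todd, and Y.~Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. \emph{Math. Oper. Res.}, 18(4), 1993.
\bibitem[Nes04]{Nes04} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[NN94]{NN94} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem[NT02]{NTo02} Yu.~Nesterov and M.~J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. \emph{Found. Comput. Math.}, 2, 2002.
\bibitem[NT08]{NT08} E.~Nematollahi and T.~Terlaky. A simpler and tighter redundant Klee--Minty construction. \emph{Optim. Lett.}, 2, 2008.
\bibitem[Ren88]{Ren88} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 40, 1988.
\bibitem[SSZ91]{SSZ91} G.~Sonnevend, J.~Stoer, and G.~Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. \emph{Math. Program.}, 52, 1991.
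\bibitem[TY96]{TY96} M.~J. Todd and Y.~Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. \emph{Ann. Oper. Res.}, 62, 1996.
\bibitem[Vai96]{Vai96} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73, 1996.
\bibitem[VY96]{VY96} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.
\bibitem[ZLY22]{ZLY22} M.~Zong, Y.~T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.
\end{thebibliography}

\appendix

\section{Proofs of auxiliary statements}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We identify the affine hull of the polytope $\Pcal$ with $\R^n$. Let $A_x$ be the matrix with rows $\nabla s_l/s_l(x)$. For the logarithmic barrier, all the weights equal $1$.

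\emph{Volumetric and Lee--Sidford barriers.} For a fixed positive diagonal matrix $W$, let $f_W(x)\coloneqq\frac12\log\det(A_x^\top WA_x)$. Differentiation shows that $-\nabla f_W(x)$ has the required form, the weights being the diagonal entries of the orthogonal projection onto the range of $W^{1/2}A_x$. These entries lie in $[0,1]$ and sum to $n$.

The volumetric barrier~\cite{Vai96} is a multiple of $f_I$. The Lee--Sidford barrier~\cite{LS19} is a multiple of $\max_W\big(f_W(x)-g(W)\big)$, where $g$ does not depend on $x$, and the maximum is attained at a power of the Lewis weights of $A_x$. Its gradient at $x$ is therefore that of $f_W$ for this $W$.

\emph{Universal barrier.} It is a multiple of $\log\operatorname{vol}\big((\Pcal-x)^\circ\big)$. Triangulate the normal fan of $\Pcal$ without adding rays, and let $B$ range over the index sets of the maximal cones. Then
\[
\operatorname{vol}\big((\Pcal-x)^\circ\big)=\sum_B\frac{|\det(\nabla s_l)_{l\in B}|}{n!\,\prod_{l\in B}s_l(x)}\,.
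\]
Draw $B$ at random with probability proportional to its term. Differentiation gives the required form with $w_l=\Pr[l\in B]$. These weights sum to $|B|=n$.

\emph{Entropic barrier.} It is the Fenchel conjugate of $y\mapsto\log\int_\Pcal e^{\inp{y}{\xi}}\,d\xi$; see~\cite{BE15}. So $y\coloneqq\nabla f(x)$ is such that the probability density $\mu(\xi)\propto e^{\inp{y}{\xi}}$ on $\Pcal$ has mean $x$. We keep one inequality per facet and give weight $0$ to any others. Let $\sigma_l$ be the density at $0$ of the random variable $s_l(\xi)$. It equals the integral of $\mu$ over the $l$th facet, divided by $\|\nabla s_l\|$.

The divergence theorem gives $y=\int_\Pcal\nabla\mu=-\sum_l\sigma_l\nabla s_l$. This is the required form, with $w_l=\sigma_ls_l(x)$. The same theorem gives
\[
\sum_lw_l=\int_\Pcal\operatorname{div}\big((\xi-x)\mu\big)\,d\xi=n+\int_\Pcal\inp{y}{\xi-x}\,\mu\,d\xi=n\,.
\]
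Finally, the function $t\mapsto\Pr[s_l(\xi)\geq t]$ is log-concave by Pr\'ekopa's theorem. At $t=0$, it has value $1$ and right derivative $-\sigma_l$. It is therefore at most $e^{-\sigma_lt}$ for $t\geq0$. Integrating over $t$ gives $s_l(x)\leq1/\sigma_l$, that is, $w_l\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
At each generator of $\Gcal_r$, all the entries of $y$ are at most $R$. Hence they are at most $R\tau\leq2^T\tau_S$ on $S$.

In the proof of Lemma~\ref{lem:gen}, consider the generator obtained by choosing $(P,Q)$ at every level, and the one obtained by choosing $(Q,P)$ at every level. Since $P-Q\geq2\sinh\big(1/(2N)\big)\geq1/N$, the first has all $a_i\geq1/N$ and the second has all $b_i\geq1/N$. Let $v$ be their sum. Then all the entries of $y(v)$ are at least $1/(NR)$, and $p_r(v),q_r(v)\leq2R$.

If $S=Z$, put $v'\coloneqq v$. If $S=Z_k$, consider the form $e^{-\varphi_k}p_r-e^{\varphi_k}q_r$. Its absolute value at $v$ is at most $2R^2$. By Lemma~\ref{lem:gen}(ii), it is at most $-2/N$ at $v^1$ and at least $2/N$ at $v^{2^r}$. So it vanishes at a point $v'$ obtained by adding to $v$ at most $NR^2$ times one of these two generators.

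In both cases, $p_r(v')\leq3NR^3$. The point $z^\circ\coloneqq v'/p_r(v')$ belongs to $S$, and all the entries of $y(z^\circ)$ are at least $1/(3N^2R^4)$. Since $\tau_S\leq R$ and $2^T\geq6N^2R^5$, the point $(z^\circ+z_S)/2$ has the required properties.
\end{proof}

\end{document}
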